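# Rigid 2D/3D point-set registration with clutter and noise using semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-size semidefinite relaxation of rigid 2D/3D point-set registration with unknown correspondences. It is exact on every noiseless instance with a non-collinear model. One image is enough, the images may contain arbitrary extra points, and the translation may be unknown. On arbitrary images of a non-planar model, the relaxation approximates the optimal cost within a factor that depends only on the shape of the model and on the views. Without translation the program tracks triples of point matches, and we prove that pairs do not suffice. We also show that the exact recovery theorem of Khoo and Kapoor for their program `conreg1` fails on an open set of models.

## I. Introduction

In 2D/3D point-set registration, one looks for the pose of a 3D model that explains one or more 2D images of it. The image points are unlabeled, so pose and correspondences must be found together. Images usually also contain *clutter*, that is, points that do not come from the model.

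Alternating methods such as ICP [2] need a good initial pose, while branch and bound [3] searches the whole pose space. A third approach enumerates small sets of matches. It goes back to the alignment method [4], and Jubran et al. [5] proved that it gives a constant-factor approximation for point sets of equal dimension. Caetano et al. [6] solve noiseless matching in equal dimension by inference over small cliques. Recently, Bhattacharjee et al. [7] showed that image moments determine the pose of almost every model, allowing for uniformly distributed clutter. They fit the moments by nonconvex optimization.

Khoo and Kapoor [1] introduced convex relaxations for the 2D/3D problem. Their main theorem asserts exact recovery from two noiseless images of a generic model, with no clutter and no translation. They list clutter, translation, and stability or approximation under noise as open. The closest later results on convex relaxations concern point sets of equal dimension. Dym and Lipman [9] proved that the relaxation of Maron et al. [8] is exact for sets of equal size, under a simple-spectrum condition and a faithfulness condition. Amir et al. [10] obtained a constant-factor relaxation for the sum of distances when the correspondences are given. We know of no earlier convex relaxation of the 2D/3D problem that is exact under arbitrary clutter or has a bounded approximation ratio.

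### A. Our contributions

**Counterexample**: Theorem 2 of [1] is false as stated (Theorem 1). A stronger guarantee therefore needs a different program.

**Algorithm**: We define programs `lift(r)` that attach moments of the rotation to every set of at most $r$ matches, together with a rounding procedure.

**Exact recovery analysis**: We prove that `lift(3)` is exact without genericity, for any number of images and any clutter. It also has a bounded approximation ratio under any noise (Theorem 2). Stability follows, and two more levels handle translation (Theorem 3). This answers the three questions above.

**Lower bound**: The level $r=3$ is optimal. The program `lift(2)` is not exact, and on images with $n$ points its ratio can be $n^{1-o(1)}$, even with moments of any fixed degree (Theorem 4).

The lifting follows Sherali and Adams [11] and Lasserre [12]. Penalizing a residual after multiplying it by a function of the rotation is related to the symmetrization in [10]. Our rounding combines small sets of matches [4], [5], reweighting by squares [13], and weights in the style of volume sampling [14].

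Sections II and III fix the notation and the problem. Section IV presents the relaxations, Section V the guarantees, and Section VI the lower bound.

## II. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,1}$ for the sum of the column norms. A star denotes complex or quaternion conjugation.

A *fractional matching* is a nonnegative $n\times m$ matrix with column sums $1$ and row sums at most $1$. Those with entries in $\{0,1\}$ form the set $\Pi_l^{n\times m}$. By Birkhoff's theorem, every fractional matching is a convex combination of elements of $\Pi_l^{n\times m}$.

A unit quaternion $q\in\mathbb R^4$ gives the rotation $R(q)x=qxq^*$, whose entries are quadratic forms in $q$. Since $\|q\|=1$, we regard constants as quadratic forms and quadratic forms as quartic forms.

For a linear functional $L$ on quartic forms, $L\succeq0$ means that $L(f^2)\ge0$ for every real quadratic form $f$. This is a $10\times10$ linear matrix inequality. It implies the Cauchy–Schwarz inequality for quadratic forms, and that $L=0$ if $L(1)=0$. For a vector $f$ of quadratic forms, define the seminorm
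$$[f]_L=\max\{\|L(f)\|,\ \|L(f\otimes qq^T)\|_F\}.$$
Complex-valued forms count as vectors in $\mathbb R^2$. For $L\succeq0$, constant matrices $M$ and real linear forms $g$,
$$[Mf]_L\le\|M\|[f]_L,\quad \|L(f\,q^TMq)\|\le\|M\|_F[f]_L,\quad [g^2]_L\le L(g^2),\quad [1]_L\le L(1).\tag{1}$$
The last two hold because $L(g^2qq^T)$ and $L(qq^T)$ are positive semidefinite with traces $L(g^2)$ and $L(1)$.

## III. Problem statement

The model is $X=[x_1,\dots,x_m]\in\mathbb R^{3\times m}$. For $i=1,\dots,N$, image $i$ is $\mathcal I_i=[y_{i1},\dots,y_{in_i}]\in\mathbb R^{2\times n_i}$, with $m\le n_i\le n$. Its orthographic projection $\Psi_i\in\mathbb R^{2\times3}$ has orthonormal rows, and the unit viewing direction $v_i$ spans $\ker\Psi_i$. The problem posed in [1] is
$$\text{(REG1)}\qquad \mathrm{OPT}=\min_{R\in\mathbb{SO}(3)}F(R),\qquad F(R)=\sum_{i=1}^N\ \min_{P_i\in\Pi_l^{n_i\times m}}\|\Psi_iRX-\mathcal I_iP_i\|_{2,1}.$$
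A *solution* is a minimizing tuple $(R,P_1,\dots,P_N)$. The instance is *noiseless* if $\mathrm{OPT}=0$.

A *match* $\mu=(i,j,k)$ assigns model point $j$ to point $k$ of image $i$. It fills the *slot* $(i,j)$ and has residual
$$f_\mu(q)=\Psi_iR(q)x_j-y_{ik}.$$
A set of matches is *valid* if no two of them share $(i,j)$ or $(i,k)$. We write $\sigma+\mu$ for $\sigma\cup\{\mu\}$.

## IV. Convex relaxation

### A. Failure of `conreg1`

The program `conreg1` of [1] keeps the cost of (REG1). It lets $R$ range over $\mathrm{conv}(\mathbb{SO}(3))$ and each $P_i$ over fractional matchings, and then rounds $R$ to the nearest rotation. It is known to fail on centered models [9], but these are not generic.

**Theorem 1.** *Fix any views and any $m\ge4$. There is a nonempty open set of models $X$ with the following property. For the images $\mathcal I_i=\Psi_iX$, every rotation about the axis through the origin and the centroid of $X$ is the rounding of an optimal solution of `conreg1`.*

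*Proof.* Choose a unit vector $u$ with $u^Tv_i\ne0$ for all $i$. Let $X^0$ be a non-collinear model in the plane $u+u^\perp$ with centroid $u$. For $X$ near $X^0$, let $\xi$ be its centroid and put $Z=X-\xi\mathbf 1^T$. Each $\Psi_iZ$ has rank two, and its pseudoinverse $(\Psi_iZ)^+$ stays bounded. For a rotation $U$ about $\xi$ and small $\delta>0$, set
$$R=(1-\delta)\frac{\xi\xi^T}{\|\xi\|^2}+\delta U,\qquad P_i=\frac1m\mathbf 1\mathbf 1^T+(\Psi_iZ)^+\Psi_iRZ .$$
The matrix $\xi\xi^T/\|\xi\|^2$ is the average of the identity and a half-turn, so $R\in\mathrm{conv}(\mathbb{SO}(3))$. The rotation nearest to $R$ is its polar factor $U$.

Since $Z\mathbf 1=0$, the rows and columns of $P_i$ sum to one. Its entries are positive, because $RZ\to0$ uniformly in $U$ as $X\to X^0$ and $\delta\to0$. Finally, $R\xi=\xi$ gives $\Psi_iXP_i=\Psi_i\xi\mathbf 1^T+\Psi_iRZ=\Psi_iRX$, so the cost is zero. ∎

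Every nonempty open set contains generic models, so this contradicts [1, Theorem 2]. The gap is in [1, Lemma 2]. Its induction needs $\Psi_i\tilde R\eta_i=0$, whereas only $\Psi_i\eta_i=0$ is known. Our example does not concern `conreg2`, whose guarantee assumes that the true matching between the two images is supplied.

### B. Relaxing (REG1)

For every valid set $\sigma$ with $|\sigma|\le r$, we introduce a functional $L_\sigma$ on quartic forms and numbers $d_\sigma^\mu$ for $\mu\in\sigma$. Variables indexed by invalid sets are zero. The program `lift(r)` is
$$\min\ V=\sum_\mu d^\mu_{\{\mu\}}\quad\text{s.t.}\quad L_\emptyset(1)=1,\quad L_\sigma\succeq0,\quad [f_\mu]_{L_\sigma}\le d_\sigma^\mu,\tag{2}$$
with the following constraints for $|\sigma|<r$:
$$\textstyle\sum_kL_{\sigma+(i,j,k)}=L_\sigma\quad\text{for all }i,j,\tag{3}$$
$$\textstyle\sum_jL_{\sigma+(i,j,k)}\preceq L_\sigma\quad\text{for all }i,k,\tag{4}$$
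$$\textstyle\sum_kd^\mu_{\sigma+(i,j,k)}\le d^\mu_\sigma\quad\text{for all }i,j\text{ and }\mu\in\sigma.\tag{5}$$
This is a semidefinite program with $O((Nmn)^r)$ blocks of constant size. We denote its optimal value by $V_r$. The *output* of a feasible point is
$$\tilde R=L_\emptyset(R),\qquad \tilde P_i(k,j)=L_{\{(i,j,k)\}}(1).$$

A solution of (REG1) with rotation $R(q)$ gives a feasible point with the same cost, whose output is that solution. Indeed, if the solution contains $\sigma$, let $L_\sigma$ be evaluation at $q$ and let $d^\mu_\sigma=\|f_\mu(q)\|$. Set all other variables to zero. Hence $0\le V_r\le\mathrm{OPT}$.

### C. Projection to a rotation

Let $\omega_{ab}=\|x_a\times x_b\|$. When $\omega_{ab}>0$, let $\nu_{ab}=(x_a\times x_b)/\omega_{ab}$.

**Lemma 1.** *Fix $i,a,b$ with $\omega_{ab}>0$. There are orthonormal coordinates $z_1,z_2,w_1,w_2$ for $q$, and isometric identifications of $\mathrm{span}(x_a,x_b)$ and of the image plane with $\mathbb C$, such that $z=z_1+\mathrm iz_2$ and $w=w_1+\mathrm iw_2$ satisfy*
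$$\Psi_iR(q)x=z^2x+w^2x^*\quad\text{for }x\in\mathrm{span}(x_a,x_b),\qquad \|\Psi_iR(q)\nu_{ab}\|=2|z||w|.$$

*Proof.* Multiplying $R(q)$ on either side by a fixed rotation is an orthogonal change of $q$. So we may take $\Psi_i=[I_2\ 0]$ and $\nu_{ab}=e_3$. Put $z=q_0+\mathrm iq_3$ and $w=q_1+\mathrm iq_2$. The upper left block of $R(q)$ is
$$\begin{bmatrix}q_0^2-q_3^2&-2q_0q_3\\2q_0q_3&q_0^2-q_3^2\end{bmatrix}+\begin{bmatrix}q_1^2-q_2^2&2q_1q_2\\2q_1q_2&q_2^2-q_1^2\end{bmatrix},$$
and its $(3,3)$ entry is $|z|^2-|w|^2$. Both claims follow. ∎

An *anchor* is a valid set $\sigma=\{\mu_a,\mu_b\}$ filling slots $(i,a)$ and $(i,b)$, with $\omega_{ab}>0$ and $p_\sigma:=L_\sigma(1)>0$. For an anchor, put $L=L_\sigma/p_\sigma$ and take $z,w$ from Lemma 1. Multiply them by unit complex numbers so that $L(z^2)$ and $L(w^2)$ are real and nonnegative. In these new coordinates define
$$c=L(|z|^2)^{1/2},\quad s=L(|w|^2)^{1/2},\quad \rho_\sigma=c^2s^2\le\tfrac14,\quad u_\pm=sz_1\pm cw_1 .$$
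Let $q_\pm$ be the unit quaternions with $(z,w)=(c,\pm s)$, and let $R_\pm=R(q_\pm)$. These two candidates express the depth ambiguity left by two matches. The form $u_+$ vanishes at $q_-$, and $u_-$ vanishes at $q_+$.

We return the rotation $R^\star$ with the smallest value of $F$ among the candidates of all anchors. Each evaluation of $F$ consists of $N$ linear assignment problems.

## V. Exact recovery

### A. Our assumptions

Exact recovery needs only $\operatorname{rank}X\ge2$. The approximation ratio involves one further quantity. Let $\Lambda=\|X\|_{2,1}$ and
$$A=\frac1N\sum_i\Psi_i^T\Psi_i,\qquad B=\frac1{\Lambda^2}\sum_{a,b}\omega_{ab}\,\nu_{ab}\nu_{ab}^T,$$
where the second sum runs over ordered pairs with $\omega_{ab}>0$. With eigenvalues in decreasing order, set
$$\tau=\tau(X)=\lambda_1(A)\lambda_3(B)+\lambda_2(A)\lambda_2(B)+\lambda_3(A)\lambda_1(B).$$
Then $\tau>0$ if $\operatorname{rank}X=3$, or if $\operatorname{rank}X=2$ and two viewing directions are not parallel. The number $\tau$ does not depend on the images, and it does not decay as a shape is sampled more densely. For uniform samples from a ball centered at the origin, it tends to $\pi/6$.

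### B. Exact recovery property of `lift(3)`

**Theorem 2.** *Let $\operatorname{rank}X\ge2$ and $N\ge1$, and let the images be arbitrary.*

*(a) If the instance is noiseless, the outputs of the optimal points of `lift(3)` form exactly the convex hull of the solutions of (REG1). In particular, if (REG1) has a unique solution, it is the only optimal output.*

*(b) If $\tau>0$, every feasible point of cost $V$ rounds to a rotation with $F(R^\star)\le10^3V/\tau^2$. At an optimal point,*
$$V_3\le\mathrm{OPT}\le F(R^\star)\le\frac{10^3}{\tau^2}V_3 .$$

The proof rests on the next lemma. It says that reweighting by $u_\pm^2$ isolates the candidate $R_\pm$, with an error linear in the cost of the anchor.

**Lemma 2.** *For an anchor $\sigma$, with $L=L_\sigma/p_\sigma$ and $\rho=\rho_\sigma$,*
$$L(u_+^2)+L(u_-^2)\ge2\rho,\qquad 4\rho\ge L(\|\Psi_iR\nu_{ab}\|^2).\tag{6}$$
*Suppose that $L=\sum_kL_k$ with $L_k\succeq0$, and write $[f]=\sum_k[f]_{L_k}$. If $[z^2-\alpha]\le\varepsilon$ and $[w^2-\beta]\le\varepsilon$ for some $\alpha,\beta\in\mathbb C$, then*
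$$c^2L(z_2^2)\le2\varepsilon,\qquad s^2L(w_2^2)\le2\varepsilon.\tag{7}$$
*If moreover $\rho>0$, then for every $x\in\mathbb R^3$,*
$$[u_+u_-]\le\frac{8\varepsilon}\rho,\qquad \sum_k\big\|L_k\big(u_\pm^2(R-R_\pm)x\big)\big\|\le\frac{60\,\varepsilon\|x\|}\rho.\tag{8}$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.* We first derive an estimate for one anchor $\sigma=\{\mu_a,\mu_b\}$, with image points $y,y'$. Work in the coordinates of Lemma 1. The system
$$\alpha x_a+\beta x_a^*=y,\qquad \alpha x_b+\beta x_b^*=y'$$
has determinant of modulus $2\omega_{ab}$. For its solution, $f_{\mu_a}=(z^2-\alpha)x_a+(w^2-\beta)x_a^*$, and likewise for $b$.

For any slot $(i',j)$, constraint (3) decomposes $L$ into the functionals $L_k=L_{\sigma+(i',j,k)}/p_\sigma$. By Cramer's rule, (2) and (5), the hypothesis of Lemma 2 holds with
$$\varepsilon_\sigma=\frac{\|x_b\|d_\sigma^{\mu_a}+\|x_a\|d_\sigma^{\mu_b}}{2\omega_{ab}\,p_\sigma}.$$
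Changing the phases of $z,w$ only changes those of $\alpha,\beta$.

Suppose $\rho_\sigma>0$. The form $u_\pm^2=\sum_l(u_\pm q_l)^2$ is a sum of squares of quadratic forms. So if $L_\sigma(u_\pm^2)>0$, constraints (3) and (4) show that
$$P^\pm_{i'}(k,j)=L_{\sigma+(i',j,k)}(u_\pm^2)\,/\,L_\sigma(u_\pm^2)$$
defines fractional matchings. If $L_\sigma(u_\pm^2)=0$, all the numerators vanish. For $\mu=(i',j,k)$ we have
$$L_{\sigma+\mu}(u_\pm^2)\,f_\mu(q_\pm)=L_{\sigma+\mu}(u_\pm^2f_\mu)-\Psi_{i'}L_{\sigma+\mu}\big(u_\pm^2(R-R_\pm)x_j\big).$$
Birkhoff's theorem, (1), (2) and (8) now give
$$L_\sigma(u_\pm^2)F(R_\pm)\le\sum_\mu L_{\sigma+\mu}(u_\pm^2)\|f_\mu(q_\pm)\|\le\sum_\mu d^\mu_{\sigma+\mu}+\frac{60N\Lambda\,p_\sigma\varepsilon_\sigma}{\rho_\sigma}.\tag{9}$$

*Part (a).* Every solution of (REG1) is an optimal output, and the set of optimal outputs is convex. Conversely, let $V=0$. By (5), all $d_\sigma^\mu$ vanish, and hence so do all $\varepsilon_\sigma$.

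Fix $a,b$ with $\omega_{ab}>0$. By (3), the output is the sum of the tuples
$$T_\sigma=\big(L_\sigma(R),\,(L_{\sigma+\mu}(1))_\mu\big)$$
over the anchors filling $(1,a)$ and $(1,b)$, and $\sum_\sigma p_\sigma=1$. It suffices to show that each $T_\sigma/p_\sigma$ is a convex combination of solutions. Let $K$ denote $L_\sigma$ or any $L_{\sigma+\mu}$, so that $0\preceq K\preceq L_\sigma$.

Case 1: $\rho_\sigma>0$. By (7) and (8), $K(z_2^2)=K(w_2^2)=K(u_+u_-)=0$. Apart from its $z_2$ and $w_2$ components, $q$ equals $(u_+q_++u_-q_-)/(2cs)$. Therefore
$$K(qq^T)=\sum_\pm\frac{K(u_\pm^2)}{4\rho_\sigma}\,q_\pm q_\pm^T .$$
It follows that $T_\sigma=\sum_\pm\theta_\pm(R_\pm,P^\pm)$, where the weights $\theta_\pm=L_\sigma(u_\pm^2)/(4\rho_\sigma)$ sum to $p_\sigma$. We omit a term of weight zero. By (9), $P^\pm$ is supported on matches with zero residual at $R_\pm$. Birkhoff's theorem then splits $(R_\pm,P^\pm)$ into solutions.

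Case 2: $\rho_\sigma=0$. By symmetry, assume $s=0$ and $c=1$. Using (7), we get $K(g^2)=0$ for $g\in\{z_2,w_1,w_2\}$. Hence $K((gh)^2)=0$ for every coordinate $h$. By Cauchy–Schwarz, $K$ annihilates every quartic monomial except $z_1^4$, so $K$ is a multiple of evaluation at $q_+$. Thus $T_\sigma/p_\sigma$ consists of $R_+$ and fractional matchings. By (2), these are supported on matches with zero residual at $R_+$, and Birkhoff's theorem applies again.

*Part (b).* Let $C_{ij}=\sum_kd^{(i,j,k)}_{\{(i,j,k)\}}$, so that $V=\sum_{i,j}C_{ij}$. By (6), one of the two signs has $L_\sigma(u_\pm^2)\ge p_\sigma\rho_\sigma$. Multiply (9) for that sign by $\omega_{ab}\rho_\sigma$ and use $\rho_\sigma\le1/4$:
$$\omega_{ab}p_\sigma\rho_\sigma^2F(R^\star)\le\frac{\omega_{ab}}4\sum_\mu d^\mu_{\sigma+\mu}+30N\Lambda\big(\|x_b\|d_\sigma^{\mu_a}+\|x_a\|d_\sigma^{\mu_b}\big).$$
This also holds when $\rho_\sigma=0$. Sum over the anchors with given $i,a,b$. By repeated use of (5), the right side sums to at most
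$$\tfrac14\omega_{ab}V+30N\Lambda\big(\|x_b\|C_{ia}+\|x_a\|C_{ib}\big).$$
Now sum over $i$ and ordered pairs $(a,b)$, and put $\pi_\sigma=\omega_{ab}p_\sigma/(N\Lambda^2)$. Since $\sum_{a,b}\omega_{ab}\le\Lambda^2$, we have $\sum\pi_\sigma\le1$ and
$$F(R^\star)\sum\pi_\sigma\rho_\sigma^2\le\tfrac14V+60V.\tag{10}$$

It remains to bound the weight on the left from below. By (6) and (3),
$$4\sum\pi_\sigma\rho_\sigma\ge L_\emptyset\big(\mathrm{Tr}(ARBR^T)\big)=\sum_{k,l}\lambda_k(A)\lambda_l(B)\,L_\emptyset\big((\phi_k^TR\phi'_l)^2\big),$$
where $\phi_k$ and $\phi'_l$ are orthonormal eigenvectors of $A$ and $B$. The numbers $L_\emptyset((\phi_k^TR\phi_l')^2)$ form a doubly stochastic matrix. By Birkhoff's theorem and the rearrangement inequality, the right side is at least $\tau$. Cauchy–Schwarz gives $\sum\pi_\sigma\rho_\sigma^2\ge\tau^2/16$. Then (10) yields $F(R^\star)\le964V/\tau^2$. ∎

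### C. Generic scenes and stability

The first corollary contains the setting of [1], which has $N=2$ and $n_1=n_2=m$. We use the normalization made there: the true rotation is $I_3$, and every $v_i$ is orthogonal to $e_3$.

**Corollary 1.** *Let $X$ consist of $m\ge4$ points of a scene whose coordinates are algebraically independent. Let each image be the projection of a set of scene points containing $X$. Then for every $N\ge1$, the only optimal output of `lift(3)` is the ground truth.*

*Proof.* Let $\zeta_j$ be the third coordinate of scene point $j$. In each image, a solution gives an injection $\pi$ with $e_3^TRx_j=\zeta_{\pi(j)}$. So appending the row $(\zeta_{\pi(j)})_j$ to $X$ leaves the rank at three.

Suppose $\pi(j)\ne j$, and take four columns including $j$ and some $j'\ne j$. The minor $\zeta_j\zeta_{\pi(j')}-\zeta_{j'}\zeta_{\pi(j)}$ of the last two rows is a nonzero polynomial. The first two rows consist of other variables. Hence the $4\times4$ determinant is a nonzero integer polynomial, which contradicts algebraic independence.

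Thus $\pi$ is the identity and $\Psi_1RX=\Psi_1X$. Two rows determine a rotation, so $R=I_3$. Theorem 2(a) finishes the proof. ∎

**Corollary 2.** *Let $\operatorname{rank}X=3$, and suppose that the cost $F_0$ of a noiseless instance vanishes only at $\bar R$. Then*
$$\kappa=\inf_{R\ne\bar R}\frac{F_0(R)}{Nm\|R-\bar R\|_F}>0 .$$
*If every image point is moved by at most $\varepsilon$, the rounded optimum of `lift(3)` satisfies*
$$\|R^\star-\bar R\|_F\le(1+10^3/\tau^2)\,\varepsilon/\kappa .$$

*Proof.* There are finitely many choices of matchings. If a choice has zero cost at $\bar R$, its cost at $R$ is at least $\|\Psi_1(R-\bar R)X\|_F$. This is at least a positive multiple of $\|R-\bar R\|_F$, since $X$ has rank three and the third row of a rotation is the cross product of the other two. Any other choice has positive cost on all of the compact set $\mathbb{SO}(3)$. So $\kappa>0$.

The perturbed cost $F$ satisfies $|F-F_0|\le Nm\varepsilon$. Hence $\mathrm{OPT}\le Nm\varepsilon$, and Theorem 2(b) gives $F_0(R^\star)\le(1+10^3/\tau^2)Nm\varepsilon$. ∎

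### D. Unknown translation

Now let the residual be $f_\mu=\Psi_i(Rx_j+t)-y_{ik}$, with $t\in\mathbb R^3$ unknown. Extend each $L_\sigma$ by free variables for the entries of $L_\sigma(t\otimes qq^T)$, and impose (3) on these as well. Then $[f_\mu]_{L_\sigma}$ is defined, and `lift(r)` is again a relaxation.

**Theorem 3.** *Suppose the model points are not collinear. Let $r=5$, or $r=4$ if $N=1$. On a noiseless instance, the optimal outputs of `lift(r)` form the convex hull of the tuples $(R,P_1,\dots,P_N)$ that occur in solutions. On any instance with $\tau_0=\min_j\tau(X-x_j\mathbf 1^T)>0$, a feasible point of cost $V$ can be rounded to a rigid motion of cost at most $10^3(3N+1)V/\tau_0^2$.*

*Proof.* For $N\ge2$, number the views so that $v_2$ maximizes $\|v_1\times v_i\|$. Let $\Phi$ be $\Psi_1$ stacked on $\Psi_2$. The sine of the angle is a metric on lines, so for a unit vector $t$,
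$$\|\Psi_it\|=\|v_i\times t\|\le\|v_2\times v_1\|+\|v_1\times t\|\le2\|\Psi_1t\|+\|\Psi_2t\|\le3\|\Phi t\|.$$
Thus $\Psi_i=M_i\Phi$, where $M_i=\Psi_i\Phi^+$ and $\|M_i\|\le3$. For $N=1$, take $\Phi=\Psi_1$ and omit view 2 below.

Choose an index $o$ with $C_{1o}+C_{2o}\le V/m$. Let $\gamma$ be a set of matches filling exactly the slots $(1,o)$ and $(2,o)$, with $p_\gamma=L_\gamma(1)>0$. Stack its image points into $y_\gamma$ and its residuals into $f_\gamma$, and put $\xi_\gamma=\Phi^+y_\gamma$. Then
$$\Psi_iR(x_j-x_o)-(y_{ik}-\Psi_i\xi_\gamma)=f_{(i,j,k)}-M_if_\gamma .$$
The left side is the residual of an instance of (REG1) without translation. By (1)–(5), a feasible point of `lift(3)` for that instance is
$$L'_\sigma=\frac{L_{\sigma\cup\gamma}}{p_\gamma},\qquad d'^{\,\mu}_\sigma=\frac1{p_\gamma}\Big(d^\mu_{\sigma\cup\gamma}+3\sum_{\mu'\in\gamma}d^{\mu'}_{\sigma\cup\gamma}\Big).$$
By (5), its cost $V_\gamma$ satisfies
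$$\sum_\gamma p_\gamma V_\gamma\le V+3Nm(C_{1o}+C_{2o})\le(3N+1)V.$$
A rotation $R$ for the new instance gives the motion $(R,\ \xi_\gamma-Rx_o)$, with the same cost. For the approximation bound, apply Theorem 2(b) to the $\gamma$ with the smallest $V_\gamma$. If $V=0$, apply Theorem 2(a) to every $\gamma$ and average the outputs with weights $p_\gamma$. The reverse inclusion follows from convexity, as before. ∎

## VI. Failure of pairwise relaxations

We return to (REG1). Our lower bound also covers programs stronger than `lift(2)`. Let $\mathcal W$ be any finite-dimensional space of smooth functions on $\mathbb{SO}(3)$ that contains the quartic forms. Strengthen `lift(2)` as follows:

- Each $L_\sigma$ is a nonnegative measure on $\mathbb{SO}(3)$.
- Equation (3) holds on $\mathcal W$, and the slack in (4) agrees on $\mathcal W$ with a nonnegative measure.
- The seminorm in (2) is replaced by $\int\|f_\mu\|\,dL_\sigma$.

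The infimum $V_{\mathcal W}$ of this program satisfies $V_2\le V_{\mathcal W}\le\mathrm{OPT}$.

**Theorem 4.** *Fix any views.*

*(a) There is a noiseless instance with $\operatorname{rank}X=3$ and a unique solution, for which `lift(2)` has an optimal output with $\tilde R=0$.*

*(b) Let $X$ be any model with $m\ge3$ pairwise linearly independent points. For every $\mathcal W$ and every $\eta>0$, there are images with $n$ points each, for arbitrarily large $n$, such that $\mathrm{OPT}>n^{1-\eta}V_{\mathcal W}$.*

*Proof.* See Appendices B and C. ∎

## VII. Discussion and Conclusion

For a fixed model of rank three with pairwise independent points, passing from pairs to triples of matches lowers the worst-case ratio from at least $n^{1-o(1)}$ to a constant. It also makes the relaxation exact on every noiseless instance.

These results are theoretical, and we have run no experiments. The program `lift(3)` is much larger than `conreg1`, and the constant $10^3$ is not optimized. If one only wants a good pose, enumerating small sets of matches is likely to be cheaper. Our analysis assumes orthographic projection and, as (REG1) does, that every model point is matched. We do not know whether `lift(2)` is exact for a generic model with arbitrary clutter, or whether the levels in Theorem 3 are optimal.

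## Appendix A

*Proof of Lemma 2.* Let $\alpha'=L(z^2)=L(z_1^2)-L(z_2^2)\ge0$. Then $L(z_1^2)\ge c^2/2$, and likewise $L(w_1^2)\ge s^2/2$. Since $u_+^2+u_-^2=2s^2z_1^2+2c^2w_1^2$, the first part of (6) follows. Cauchy–Schwarz gives $L(|z|^4)\ge c^4$. Hence $L(|z|^2|w|^2)=c^2-L(|z|^4)\le\rho$, and Lemma 1 gives the second part.

We have $|\alpha'-\alpha|\le\varepsilon$ and $[1]\le1$, so $[z^2-\alpha']\le2\varepsilon$. Taking imaginary parts gives $[z_1z_2]\le\varepsilon$. The matrix of the quadratic form $(z^*)^2$ has Frobenius norm $2$. By (1) and $0\le\alpha'\le c^2$,
$$2c^2L(z_2^2)=c^2(c^2-\alpha')\le c^4-\alpha'^2\le L\big((z^2-\alpha')(z^*)^2\big)\le4\varepsilon .$$
The same bounds hold for $w$. This proves (7).

Now let $\rho>0$. From
$$z_1^2-c^2=\operatorname{Re}(z^2-\alpha')+z_2^2-2L(z_2^2)$$
and (1), we get $[z_1^2-c^2]\le2\varepsilon+3L(z_2^2)\le8\varepsilon/c^2$. Similarly, $[w_1^2-s^2]\le8\varepsilon/s^2$. Since $u_+u_-=s^2(z_1^2-c^2)-c^2(w_1^2-s^2)$,
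$$[u_+u_-]\le8\varepsilon\,\frac{s^4+c^4}\rho=\frac{8\varepsilon}\rho-16\varepsilon .$$

We prove the last bound for the plus sign. Replacing $w$ by $-w$ gives the other sign. The forms $g_1=u_-$, $g_2=z_2$, $g_3=w_2$ are the coordinates in an orthonormal basis $b_1,b_2,b_3$ of $q_+^\perp$. Using $u_+=2sz_1-u_-=2cw_1+u_-$, we find
$$\begin{aligned}u_+^2g_1&=u_+\,(u_+u_-),\\ u_+^2g_2&=2su_+\,(z_1z_2)-z_2\,(u_+u_-),\\ u_+^2g_3&=2cu_+\,(w_1w_2)+w_2\,(u_+u_-).\end{aligned}$$
For a real quadratic form $f$ and a unit linear form $g$, the definition of the seminorm gives $\|L_k(fg\,q)\|\le[f]_{L_k}$. Therefore
$$\sum_k\|L_k(u_+^2g_l\,q)\|\le2\varepsilon+[u_+u_-]\le8\varepsilon/\rho,\qquad l=1,2,3.\tag{11}$$
Write $q=g_0q_++\sum_lg_lb_l$. Expanding the quaternion product,
$$qxq^*-\|q\|^2R_+x=\sum_{l=1}^3g_l\,H_l(q),\qquad H_l(q)=b_lxq^*+g_0\,q_+xb_l^*-g_lR_+x .$$
Each $H_l$ is linear in $q$, with operator norm at most $(1+\sqrt2)\|x\|$. Since $3\cdot8(1+\sqrt2)<60$, (11) gives (8). ∎

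## Appendix B

*Proof of Theorem 4(a).* Let $\mathcal D$ be the vertex set of a regular dodecahedron on the unit sphere. Two vertices are adjacent exactly when their inner product is $\sqrt5/3$, and no three vertices are pairwise adjacent. Choose unit vectors $a_1,a_2,a_3$ with pairwise inner products $\sqrt5/3$, and let $x_j=ja_j$.

Choose $\bar R$ so that $y^T\bar Ra_j\notin\{1,\sqrt5/3\}$ for all $y\in\mathcal D$ and all $j$. The scene consists of $\bar RX$, $\mathcal D$, $2\mathcal D$ and $3\mathcal D$, and the images are its projections. The only ordered triple of scene points with the Gram matrix of $X$ is $\bar RX$.

*Uniqueness.* Suppose a rotation matches $x_j,x_{j'}$, with $j\ne j'$, exactly to the projections of scene points $y,y'$ along $v$. Then the Gram matrix of $x_j,x_{j'}$ minus that of the two projections has rank at most one. Put $\Delta=\mathrm{Gram}(x_j,x_{j'})-\mathrm{Gram}(y,y')$ and $\theta=(v^Ty,v^Ty')^T$. The condition reads
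$$\det(\Delta+\theta\theta^T)=\det\Delta+\theta^T\mathrm{adj}(\Delta)\theta=0 .$$
If $y,y'$ are independent, this holds for all unit $v$ only when $\Delta=0$. If they are parallel, it fails for $v$ parallel to them. So for almost every $v$, it forces $\Delta=0$.

Rotate the whole scene so that $v_1$ is such a direction and each projection is injective on the scene. Any solution then matches $X$ to $\bar RX$ in the first image. Hence its rotation is $\bar R$, and its matchings are unique.

*A spurious optimum.* For $j\ne j'$, let $Q_{\{j,j'\}}$ be uniform on the 60 rotations that take $(a_j,a_{j'})$ to a directed edge. Let $Q_{\{j\}}$ be uniform on the 20 circles $\{R:Ra_j=y\}$, $y\in\mathcal D$. Let $Q_\emptyset$ be Haar measure. For $\sigma$ with set of model points $J$, let $L_\sigma$ be the restriction of $Q_J$ to the event that each match in $\sigma$ assigns its model point $x_j$ to the scene point $Rx_j\in j\mathcal D$. All residuals vanish on this event.

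Given $Ra_j=y$, the measure $Q_{\{j,j'\}}$ is uniform on three equally spaced points of the circle. A quartic form restricts to the circle as a trigonometric polynomial of degree at most two in the rotation angle. Its mean over the three points therefore equals its mean over the circle. This proves (3) for $|\sigma|=1$, the case of a repeated model point being immediate.

The quartic forms are spanned by the constants and the matrix coefficients of $\mathbb{SO}(3)$ acting on vectors and on traceless symmetric matrices. The rotation group of $\mathcal D$ fixes no nonzero element of either space, and $Q_{\{j\}}$ is left invariant under this group. So $Q_{\{j\}}$ agrees with Haar measure on quartic forms, which proves (3) for $\sigma=\emptyset$.

Each image point serves at most one model point, so (4) follows from (3). With all $d_\sigma^\mu=0$, we obtain an optimal point with $\tilde R=0$. ∎

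## Appendix C

*Proof of Theorem 4(b).* Fix an integer $K\ge4$ with $K-3>(1-\eta)(K+1)$. Let $h\to0$ and $\varepsilon=h^K$. Implied constants do not depend on $h$ or on the shifts $\theta_j$ below.

*The images.* Let $\psi$ be the first row of $\Psi_1$, and put $\ell_j(R)=\psi Rx_j$. Almost every rotation $R_0$ satisfies the following for all $j\ne j'$ and all $l$:

1. $\psi R_0(x_j\times x_{j'})\ne0$.
2. $\|\Psi_1R_0x_l\|$ differs from the distance between the origin and the line through $x_j$ and $x_{j'}$.

Fix such an $R_0$. If two rotated model points have the same projection, its norm equals the distance in condition 2. By compactness, there is $r_0>0$ such that no rotation projects two model points, in view 1, within $2r_0$ of the same point $\Psi_1R_0x_l$. Let $\chi$ be a smooth probability density on $\mathbb{SO}(3)$. Take its support so close to $R_0$ that condition 1 and $\|Rx_l-R_0x_l\|\le r_0$ hold on it.

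Put $Z_j=\theta_j+h\mathbb Z$. Let $g_j$ equal $h/(2\varepsilon)$ within distance $\varepsilon$ of $Z_j$, and zero elsewhere. It has period $h$, mean one, and Fourier coefficients of modulus at most one.

By condition 1, the direction of $Rx_j$ stays away from $\pm\psi^T$ on the support of $\chi$. So the set $\{Rx_j:\chi(R)g_j(\ell_j(R))>0\}$ lies in $O(1/h)$ spherical bands of width $O(\varepsilon)$. Choose an $\varepsilon$-net $Y_j$ inside this set, with $O(1/(h\varepsilon))$ points. Each image lists the projections of $Y_1,\dots,Y_m$. Then $n=O(h^{-K-1})$, and $n\to\infty$ because the number of occupied bands grows.

*A lower bound on* OPT. Let $\varepsilon\le\delta<r_0$. Any registration of cost below $\delta$ uses different sets $Y_l$ for different model points in view 1, so it uses all of them. Hence there are indices $j_1,j_2,j_3$ and a unit vector $a$ with
$$\mathrm{dist}(a^Tx_{j_l},Z_l)\le2\delta,\qquad l=1,2,3 .$$
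Move $a$ to the nearest point of a $\delta$-net of the sphere with $O(\delta^{-2})$ points. The distances remain $O(\delta)$. For independent uniform shifts, a given net point and index triple satisfy these bounds with probability $O((\delta/h)^3)$. The union bound is $O(\delta/h^3)$. So for a small constant $c_0>0$, some choice of shifts gives $\mathrm{OPT}\ge c_0h^3$.

*An almost feasible point.* Allow model point $j$ to use only points of $Y_j$. For $\sigma$ with set of model points $J$, start from the measure
$$\chi(R)\prod_{j\in J}g_j(\ell_j(R))\,dR .$$
Let $L_\sigma^0$ be its restriction to the event that each match in $\sigma$ assigns its model point $x_j$ to the point of $Y_j$ nearest to $Rx_j$. Ties are broken by a fixed rule. All residuals of $\sigma$ are at most $\varepsilon$ on this event.

For $f\in\mathcal W$, each error in (3) is zero or has the form
$$\int f(R)\,\chi(R)\,G(Rx_j)\,\big(g_{j'}(\ell_{j'}(R))-1\big)\,dR,\qquad j\ne j',\quad 0\le G\le h/\varepsilon .$$
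Expand $g_{j'}-1$ in its Fourier series. This is justified by $L^2$ convergence, since $\ell_{j'}$ has a bounded density under Haar measure. Integrate first along the circles obtained by multiplying $R$ on the right by rotations about $x_j$.

On these circles $G(Rx_j)$ is constant. The derivative of $\ell_{j'}$ along them is $\psi R(x_j\times x_{j'})/\|x_j\|$, which is bounded away from zero on the support of $\chi$. After $M$ integrations by parts, the term of frequency $k\ne0$ is $O(\|f\|_\infty\|G\|_\infty(h/|k|)^M)$. Since $M$ is arbitrary, all errors are $O(h^M\|f\|_\infty)$ for every $M$.

*Repair.* We correct the marginals and then mix with a product distribution, as in [15]. Represent each error functional by its density in $\mathcal W\subset L^2(dR)$. First, spread the deficit of each slot evenly over its allowed points. This makes (3) hold for $\sigma=\emptyset$.

Next, take two slots with $n'$ and $n''$ allowed points. Their table has row deficits $a_k$ and column deficits $b_l$, with a common sum $T$. Add $a_k/n''+b_l/n'-T/(n'n'')$ to entry $(k,l)$. Now (3) holds exactly on $\mathcal W$. Since $n$ is polynomial in $1/h$, all added densities are $O(h^M)$ for every $M$.

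Finally, mix in, with weight $\varepsilon$, the distribution in which $R$ is Haar distributed and each slot independently picks a uniform allowed point. This adds density at least $\varepsilon/n^2$ to each allowed entry. For small $h$, all the measures are therefore nonnegative. Each image point serves only one model point, so (4) follows from (3).

For each slot and each pair of slots, the integrated residuals sum to $O(\varepsilon)$. Set $d_\sigma^\mu=\int\|f_\mu\|\,dL_\sigma$ for $|\sigma|=2$, and
$$d^\mu_{\{\mu\}}=\int\|f_\mu\|\,dL_{\{\mu\}}+\sum_{\sigma\ni\mu,\ |\sigma|=2}d_\sigma^\mu .$$
Then (5) holds. The number of slots is fixed, so $V_{\mathcal W}=O(h^K)$. By the choice of $K$, $n^{1-\eta}V_{\mathcal W}=o(h^3)$, whereas $\mathrm{OPT}\ge c_0h^3$. ∎
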